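# Free Boundary Regularity for $L^0$-Constrained Problems in $H^{1+s}$ and for Isolated Plateau Levels under Gradient-$L^0$ Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study global minimizers of objectives whose leading part is the squared $H^s$-seminorm of the gradient, $0<s<1/2$, under a binding bound on the measure of the support of $u$ or of $\nabla u$. For both constraints we obtain a positive Lagrange multiplier and interior $C^{1,s}$-regularity. For the constraint on $u$, in every dimension $d\ge2$, the interior free boundary is a $C^{1,\beta}$-hypersurface near each point that has a half-space blow-up, and a Bernoulli condition holds there. For $d=2$ it has locally finite length and is of class $C^{1,\beta}$ except at isolated points. For the constraint on $\nabla u$, the same conclusions hold wherever $u$ has locally finitely many critical values. Whether this is the case everywhere remains open. The proofs use no maximum principle.

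## 1. Introduction

Bounds on the measure of a support are used to obtain localized or piecewise constant solutions of optimization problems. Dittrich and Wachsmuth (2025) treated the problem

$$\text{Minimize } f(u)\quad\text{where } u\in U\quad\text{s.t. } \|u\|_0\le K \tag{P$_0$}$$

by a difference-of-convex reformulation. Dittrich, Herberg, Herzog and Müller (2025) extended this approach to

$$\text{Minimize } f(u)\quad\text{where } u\in U\quad\text{s.t. } \|\nabla u\|_0\le K. \tag{P$_1$}$$

To guarantee existence, their model problems are posed in $U=H^1_0(\Omega)\cap H^{1+s}(\Omega)$ with $s<1/2$, and $f$ contains the squared $H^s$-seminorm of $\nabla u$. Their computations show plateaus bounded by curves. Existence, however, only provides a measurable set on which $\nabla u$ vanishes, and their optimality conditions in function space concern the penalized problem.

Describing this set is a free boundary problem. For the Dirichlet energy and a constraint on $u$, the theory goes back to Alt and Caffarelli (1981). For fractional energies of lower order, see Caffarelli, Roquejoffre and Sire (2010), De Silva, Savin and Sire (2014) and Engelstein et al. (2021). These works rely on comparison principles, which fail for the operator $(-\Delta)^{1+s}$ arising here (Abatangelo, Jarohs and Saldaña, 2018).

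The closest results concern the bilaplacian in the plane. Dipierro, Karakhanyan and Valdinoci (2020) found a monotonicity formula, and Lamboley and Nahon (2025) proved boundary regularity results through an epiperimetric inequality. We are not aware of a regularity theorem for flat free boundaries of this type for $(-\Delta)^{1+s}$ in any dimension.

### Contributions

All results concern global minimizers, the interior of $\Omega$, and $0<s<1/2$; see Assumption 3.1.

For both problems we prove a multiplier rule with a strictly positive multiplier and $C^{1,s}$-regularity (Theorem 3.3).

For (P$_0$) we then prove that the free boundary is regular near every point with a half-space blow-up, in all dimensions, and we identify the optimality condition on it. In the plane, all free boundary points except isolated ones are regular (Theorem 3.4).

For (P$_1$) we obtain the same results away from points at which infinitely many critical values accumulate. In particular, a planar solution with finitely many plateau levels has $C^{1,\beta}$ plateau boundaries up to isolated points. We do not prove that such accumulation is impossible. For $d\ge3$ we also do not show that half-space blow-ups exist.

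The proof has three main ingredients. A calibration by a one-sided fractional derivative shows that tangential oscillations are much smaller than the distance to a flat solution. An iteration on averages of this distance takes the place of the Harnack inequality. In the plane, an exact identity for $(-\Delta)^{1+s}$ forces blow-ups to be homogeneous.

### Structure

Section 2 fixes notation. Section 3 states the results and reduces them to statements on almost minimizers, whose basic theory is developed in Section 4. Section 5 treats flat free boundaries and Section 6 the planar case.

## 2. Notation and Preliminaries

Throughout, $d\ge2$, $0<s<1/2$, $\sigma:=1+s$ and $L:=(-\Delta)^\sigma$. We write $x=(x',x_d)$, $\nabla'$ for the gradient in $x'$, and $\langle\xi\rangle:=1+|\xi|$. The mean value over a ball $B$ is denoted by $\operatorname{avg}_B$. We set

$$[\psi]_s^2:=\int|\xi|^{2s}|\hat\psi|^2\,d\xi,\qquad \|\phi\|:=[\nabla\phi]_s,\qquad |\psi|^2_{H^s(O)}:=\iint_{O\times O}\frac{|\psi(x)-\psi(y)|^2}{|x-y|^{d+2s}}\,dx\,dy .$$

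Then $\|\phi\|^2=\langle L\phi,\phi\rangle$, and $|\psi|^2_{H^s(\mathbb R^d)}=c_{d,s}[\psi]_s^2$ with a constant $c_{d,s}>0$. The half-space solution is

$$P(x):=\frac{(x_d)_+^\sigma}{\Gamma(1+\sigma)},\qquad P':=\partial_dP,\qquad H:=\{x_d>0\}.$$

The distribution $Lw$ is defined whenever

$$T(w):=\int|w|\langle x\rangle^{-d-2\sigma}dx<\infty .$$

We use the following standard facts for bounded open sets $O'\Subset O$; see Taylor (2011, Chapter 13).

- The function $w$ is smooth in $O$ if and only if $Lw$ is. If $w=0$ in $O$, each derivative of $Lw$ is bounded on $O'$ by $CT(w)$. Moreover,
$$\|w\|_{H^\sigma(O')}\le C\big(T(w)+\|Lw\|_{H^{-\sigma}(O)}\big).\tag{2.1}$$
- If $a$ is smooth and $Lw-\operatorname{div}(a\nabla w)$ is locally in $B^t_{\infty,\infty}$, then $w$ is locally in $B^{t+2\sigma}_{\infty,\infty}$. For positive non-integer order these are the Hölder spaces.
- An *$r$-bump* is a function $\phi=\psi((\cdot-x)/r)$ with $\psi\in C_c^\infty(B_1)$ and $\|\psi\|_{C^2}\le1$. It satisfies $\|\phi\|\le Cr^{d/2-\sigma}$. If $t>0$ and $\langle\mu,\phi\rangle=O(r^{d-t})$ locally uniformly over $r$-bumps, then $\mu$ is locally in $B^{-t}_{\infty,\infty}$. If $\langle\mu,\phi\rangle=o(r^d)$, then $\mu=0$ by a partition of unity.

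## 3. Optimality Conditions and Regularity in Function Space

### 3.1. Setting and Results

Let $S(u):=\{u\ne0\}$ for (P$_0$) and $S(u):=\{\nabla u\ne0\}$ for (P$_1$). Both constraints then read $|S(u)|\le K$.

**Assumption 3.1 (Standing assumptions).**

(i) $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, $U=H_0^1(\Omega)\cap H^\sigma(\Omega)$, and $0<K<|\Omega|$.

(ii) With $\alpha>0$ and $\alpha_1\ge0$,
$$f(u)=\tfrac\alpha2|\nabla u|^2_{H^s(\Omega)}+\tfrac{\alpha_1}2\|\nabla u\|_{L^2}^2+F(u),$$
where $F\colon L^2(\Omega)\to\mathbb R$ has a Lipschitz continuous derivative.

(iii) $u$ is a global minimizer of (P$_0$) or (P$_1$), and $F'(u)\in H^1_{\rm loc}(\Omega)\cap L^\infty_{\rm loc}(\Omega)$.

(iv) The constraint is binding, in the sense that $f'(u)\neq0$ as a distribution on $\Omega$.

**Example 3.2.** The conditions on $F$ hold for $F(u)=-\int gu$ with smooth $g$. They also hold for the planar optimal control problem of Dittrich et al. (2025). There, $F'(u)$ is the sum of an adjoint state in $H^2_{\rm loc}$ and a multiple of $u\in H^\sigma\subset L^\infty$.

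Let $Z:=\{x\in\Omega: u=0,\ \nabla u=0\}$ for (P$_0$), and $Z:=\{x\in\Omega:\nabla u=0\}$ for (P$_1$). In both cases $Z=\Omega\setminus S(u)$ up to a null set.

**Theorem 3.3 (Multiplier rule and regularity).** *For both problems the following holds.*

*(i) We have $|S(u)|=K$. There are $\Lambda,m_0,C>0$ such that*
$$f(u)+\Lambda|S(u)|\le f(u+\phi)+\Lambda|S(u+\phi)|+Cm\,(m+\|\phi\|+\|\phi\|^2)\tag{3.1}$$
*for all $\phi\in H^\sigma$ with compact support in $\Omega$ and $m:=|S(\phi)|\le m_0$.*

*(ii) $u\in C^{1,s}_{\rm loc}(\Omega)$.*

*(iii) $Z$ has positive lower Lebesgue density at each of its points.*

For (P$_0$) let $\Omega_0:=\Omega$. For (P$_1$) let $\Omega_0$ be the set of points having a neighborhood $O$ for which $u(Z\cap O)$ is finite. We call $\Sigma:=\partial Z\cap\Omega_0$ the free boundary.

**Theorem 3.4 (Regularity of the free boundary).**

*(i) At each $x\in\Sigma$ we have $\sup_{B_r(x)}|\nabla u|\ge cr^s$ for some $c>0$ and all small $r$, so the exponent $s$ is optimal. Compact subsets of $\Sigma$ have Minkowski dimension less than $d$. In particular, $u$ is constant near almost every point of $Z\cap\Omega_0$.*

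*(ii) Let $x_0\in\Sigma$, and suppose that $(Z-x_0)/r_n$ converges locally in measure to a half-space for some sequence $r_n\to0$. Then, near $x_0$, the set $\Sigma$ is a $C^{1,\beta}$-hypersurface for some $\beta>0$, and at its points $x$*
$$\lim_{y\to x,\ y\notin Z}\frac{|\nabla u(y)|}{\operatorname{dist}(y,Z)^s}=\frac1{\Gamma(1+s)}\sqrt{\frac{2\Lambda}{\alpha\,c_{d,s}}}.\tag{3.2}$$

*(iii) If $d=2$, then (ii) applies at all points of $\Sigma$ outside a set that is locally finite in $\Omega_0$. Moreover, $\Sigma$ has locally finite length.*

### 3.2. The Lagrange Multiplier

Correcting the volume by a deformation is a classical device; see, e.g., Briançon (2004). The positivity of $\Lambda$ needs a separate argument.

*Proof of Theorem 3.3 (i) and (ii).* If $|S(u)|<K$, then $f'(u)$ vanishes on all small bumps, contrary to Assumption 3.1 (iv). Hence $|S(u)|=K$.

*Step 1: the inequality.* Choose $X\in C_c^\infty(\Omega;\mathbb R^d)$ with $\int_{S(u)}\operatorname{div}X=1$, and let $\Phi_t:=\mathrm{id}+tX$.

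We have $\nabla(v\circ\Phi_t)=(M_t\nabla v)\circ\Phi_t$ with a smooth matrix field $M_t$. After a change of variables, the kernel of the seminorm and its $t$-derivatives are bounded by $C|x-y|^{-d-2s}$. Thus the first two terms of $f(v\circ\Phi_t)$ form a family of bounded quadratic forms in $v$ which is $C^2$ in $t$. Since $F'(u)\in H^1_{\rm loc}$, the map $t\mapsto\langle F'(u),u\circ\Phi_t\rangle$ is $C^{1,1}$.

Let $\Lambda:=\frac d{dt}f(u\circ\Phi_t)|_{t=0}$ and $v:=u+\phi$. We obtain
$$f(v\circ\Phi_t)=f(v)+\Lambda t+O\big(t^2+|t|\|\phi\|+|t|\|\phi\|^2\big),$$
$$|S(v\circ\Phi_t)|=|S(v)|-t+O(|t|m+t^2).$$
For small $m$ there is $t=|S(v)|-K+O(m^2)$ such that $v\circ\Phi_t$ is feasible. This gives (3.1). Since $u\circ\Phi_t$ is feasible for small $t>0$, we have $\Lambda\ge0$.

*Step 2: regularity.* Let $\phi$ be supported in a small ball of radius $r$. We apply (3.1) to multiples of $\phi$ and use $f(u+\phi)\le f(u)+f'(u)\phi+C\|\phi\|^2$. This yields
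$$|f'(u)\phi|\le Cr^{d/2}\|\phi\|.\tag{3.3}$$
Hence $f'(u)$ is locally in $B^{-\sigma}_{\infty,\infty}$.

Let $\zeta\in C_c^\infty(\Omega)$ equal $1$ near a closed ball. In that ball,
$$f'(u)=\alpha c_{d,s}L(\zeta u)-\operatorname{div}(a\nabla u)+b+F'(u)\tag{3.4}$$
with smooth $a$ and $b$, because the interactions omitted or altered by the cutoff have smooth kernels. Elliptic regularity proves (ii).

*Step 3: $\Lambda>0$.* Suppose $\Lambda=0$. Then (3.1) gives
$$|f'(u)\phi|\le C|S(\phi)|\,\|\phi\|\quad\text{whenever }|S(\phi)|\le m_0.\tag{3.5}$$
In each of three cases we deduce $f'(u)=0$, which is a contradiction.

For (P$_1$), let $\phi$ be the indicator function of a ball $B_r(x)$, mollified at scale $\delta$. Then $|S(\phi)|\le C\delta$ and $\|\phi\|\le C\delta^{-1/2-s}$. Letting $\delta\to0$ shows $f'(u)*\chi_{B_r}=0$ for all small $r$. Dividing by $|B_r|$ and letting $r\to0$ gives $f'(u)=0$.

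For (P$_0$) and $d\ge3$, inequality (3.5) gives $f'(u)\phi=O(r^{3d/2-\sigma})=o(r^d)$ for $r$-bumps.

For (P$_0$) and $d=2$, the same estimate shows that $f'(u)$ is locally in $B^{-s}_{\infty,\infty}$. Hence $u\in C^{2,s}_{\rm loc}$.

Since $\chi_{S(u)}$ is not constant, some square compactly contained in $\Omega$ contains a family of parallel segments, of positive measure, each of which contains density points of both $S(u)$ and $Z$. By the intermediate value theorem, for small $r$ there are at least $c/r$ and at most $C/r$ disjoint balls $B_{2r}(x_i)$ with $|S(u)\cap B_r(x_i)|=|B_r|/2$.

Each of these balls contains a point where $u$, $\nabla u$ and $D^2u$ vanish. Hence $|D^ku|\le Cr^{2+s-k}$ there for $k\le2$. Let $\phi_0:=u\sum_i\eta_i$, where $\eta_i$ is a cutoff between $B_r(x_i)$ and $B_{2r}(x_i)$. Interpolation between $H^1$ and $H^2$ gives $\|\phi_0\|^2\le Cr^3$. Moreover, $f'(u)\phi_0=0$, since $u+t\phi_0$ is feasible for all $t$.

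If $|S(\phi)|\le c'r$, then $u-\phi_0+\phi$ is feasible. Therefore $0\le f'(u)\phi+C\|\phi\|^2+Cr^3$. This improves (3.5) to $|f'(u)\phi|\le C|S(\phi)|^{3/2}\|\phi\|$. For $\rho$-bumps the right-hand side is $O(\rho^{4-\sigma})=o(\rho^2)$. ∎

### 3.3. Reduction to Almost Minimizers

For $v\in C^1(\mathbb R^d)\cap H^\sigma_{\rm loc}$ with $T(v)<\infty$, let
$$Z_v:=\{v=0,\ \nabla v=0\},\qquad A_v:=\mathbb R^d\setminus Z_v,\qquad \Sigma_v:=\partial Z_v .$$
Note that $A_v=\{v\neq0\}$ up to a null set. For compactly supported $\phi\in H^\sigma$, let
$$\mathcal J_v(\phi):=2\langle Lv,\phi\rangle+\|\phi\|^2+\int\big(\chi_{\{v+\phi\ne0\}}-\chi_{A_v}\big).$$
The following notion is modeled on David and Toro (2015).

**Definition 3.5.** Fix $M\ge1$. We write $v\in\mathcal M_R$ if $[\nabla v]_{C^{0,s}(\mathbb R^d)}\le M$ and
$$\mathcal J_v(\phi)\ge-(r/R)^sr^d\tag{3.6}$$
whenever $\phi\in H^\sigma$ is supported in a ball $\overline B_r(x)\subset B_R$.

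We set $v_{x,r}:=r^{-\sigma}v(x+r\,\cdot)$. If $v\in\mathcal M_R$ and $|x|\le R/2$, then $v_{x,r}\in\mathcal M_{R/(2r)}$.

**Lemma 3.6.** *Let $0\in Z\cap\Omega_0$, let $\zeta\in C_c^\infty(\Omega)$ equal $1$ near $0$, and set*
$$v:=\sqrt{\alpha c_{d,s}/(2\Lambda)}\;\zeta\,(u-u(0)).$$
*Then $Z_v=Z$ near $0$, and $v\in\mathcal M_R$ for some $M$ and $R>0$. If only $0\in Z$ is assumed, then (3.6) holds with the additional term $-|Z\cap B_r(x)|$ on the right.*

*Proof.* For $\phi$ supported in a small ball $B_r(x)$ near $0$, we have $\|\nabla\phi\|_{L^2}\le Cr^s\|\phi\|$. Since $\nabla u$ and $F'(u)$ are locally bounded, (3.4) shows that
$$f(u+\phi)-f(u)=\tfrac{\alpha c_{d,s}}2\Big(2\langle L(\zeta(u-u(0))),\phi\rangle+\|\phi\|^2\Big)+O\big(r^s(r^d+\|\phi\|^2)\big).$$
The error in (3.1) obeys the same bound.

For (P$_1$), we have $S(u+\phi)\subset\{u+\phi\neq u(0)\}$ up to a null set, and $\chi_{S(u)}\ge\chi_{\{u\ne u(0)\}}-\chi_Z$. If $0\in\Omega_0$, then $u=u(0)$ on $Z$ near $0$ by continuity, so the term $\chi_Z$ is not needed.

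Up to this term, we obtain $\mathcal J_v(\phi)\ge-Cr^s(r^d+\|\phi\|^2)$ for both problems. By (3.3) and (3.4), $\mathcal J_v(\phi)\ge0$ whenever $\|\phi\|^2\ge C'r^d$. This gives (3.6) for small $R$. ∎

From now on, constants may depend on $d$, $s$ and $M$.

## 4. Almost Minimizers

A *blow-up sequence* is a sequence $v_n\in\mathcal M_{R_n}$ with $R_n\to\infty$ such that $\operatorname{dist}(0,Z_{v_n})$ is bounded. It satisfies $|v_n|\le C\langle x\rangle^\sigma$. Hence a subsequence converges in $C^1_{\rm loc}$ and with respect to $T$.

### 4.1. Gluing and Density Estimates

Let $1\le a<a+\tau\le2$ and $N:=B_{a+\tau}\setminus B_a$. Let $\vartheta$ be a standard cutoff that equals $\pi/2$ on $B_a$ and vanishes outside $B_{a+\tau}$. Set $\zeta:=\sin\vartheta$ and $\psi:=1-\cos\vartheta$.

**Lemma 4.1 (Gluing).** *Let $v\in\mathcal M_R$ with $R\ge4$, let $p=bP$ with $b\in\mathbb R$, and let $w:=v-p$. Then, with $k=k(d)$,*
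$$\begin{aligned}\|\zeta w\|^2&+2\langle Lp,\psi w\rangle+\int_{B_a}(\chi_{A_v}-\chi_{A_p})\\&\le|N\cap A_p\setminus A_v|+C\tau^{-k}\|w\|^2_{H^1(B_4)}+CT(w)\|w\|_{L^1(B_2)}+CR^{-s}.\end{aligned}\tag{4.1}$$

*Proof.* We use (3.6) with $\phi=-\psi w$. The competitor equals $p$ in $B_a$ and vanishes wherever $v$ and $p$ both do. This accounts for the measure terms.

If $w$ has compact support, then $\zeta^2+(1-\psi)^2=1$ implies
$$2\langle Lw,\psi w\rangle-\|\psi w\|^2=\|\zeta w\|^2-\langle[L,\zeta]w,\zeta w\rangle+\langle[L,\psi]w,(1-\psi)w\rangle .$$
Since $2\sigma-1<2$, we have
$$\big||\xi+\eta|^{2\sigma}-|\xi|^{2\sigma}\big|\le C\langle\eta\rangle^4\langle\xi\rangle\langle\xi+\eta\rangle.$$
Thus the commutator terms are bounded by $C\tau^{-k}\|w\|^2_{H^1}$.

In general, split $w$ by a cutoff between $B_3$ and $B_4$. The outer part contributes at most $CT(w)\|w\|_{L^1(B_2)}$. ∎

Suppose that $|v|+|\nabla v|\le1$ at some point of $B_8$. Taking $p=0$ and $a=\tau=1$ gives
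$$\|\zeta v\|^2+|A_v\cap B_1|\le C\|v\|_{W^{1,1}(B_4)}+CR^{-s}.\tag{4.2}$$
In particular, blow-up sequences are bounded in $H^\sigma_{\rm loc}$.

**Lemma 4.2 (Density estimates).** *There are $c,\delta_0>0$ such that the following holds for $v\in\mathcal M_R$, $x\in B_{R/4}$ and $r\le cR$.*

*(a) If $x\in\overline{A_v}$, then $|A_v\cap B_r(x)|\ge cr^d$ and $\|v_{x,r}\|_{C^1(B_4)}\ge c$.*

*(b) If $x\in Z_v$, then $|Z_v\cap B_r(x)|\ge cr^d$.*

*(c) For $t\le r$ we have $|\{y\in B_r(x):\operatorname{dist}(y,\Sigma_v)<t\}|\le C(t/r)^{\delta_0}r^d$.*

*Proof.* (a) Let $m(r):=r^{-d}|A_v\cap B_r(x)|$, and suppose $m(8r)\le\theta$ with $\theta$ small. Then every point of $B_{4r}(x)$ lies within distance $C\theta^{1/d}r$ of $Z_v$. Hence $\|v_{x,r}\|_{C^1(B_4)}\le C\theta^{s/d}$. By (4.2),
$$m(r)\le C\theta^{1+s/d}+C(r/R)^s\le\theta,$$
provided that $\theta$ and then $r/R$ are small. By iteration, $m(8^{-j}r)\le\theta$ for all $j$, so $x$ is not in the open set $A_v$. This proves the first claim on $A_v$, and by continuity on its closure. The second claim follows from the first and (4.2).

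(b) Otherwise there is a blow-up sequence $v_n\to v$ with $0\in Z_{v_n}$ and $|Z_{v_n}\cap B_1|\to0$. Then (3.6) gives $2\langle Lv,\phi\rangle+\|\phi\|^2\ge0$ for all $\phi\in C_c^\infty(B_1)$. So $Lv=0$ in $B_1$, and $v$ is smooth there. Since $0\in Z_v$, we get $\|v_{0,r}\|_{C^1(B_4)}\le Cr^{1-s}$. Applying (4.2) to $(v_n)_{0,r}$ and letting $n\to\infty$ yields $|B_1|\le Cr^{1-s}$ for all small $r$, which is absurd.

(c) By (a) and the Hölder bound, every ball of radius $r$ centered on $\Sigma_v$ contains a ball of radius $c'r$ inside $A_v$. Thus $\Sigma_v$ is porous, and (c) is the standard volume estimate for porous sets (Luukkainen, 1998). ∎

Together with Lemma 3.6, this proves Theorem 3.4 (i). It also proves Theorem 3.3 (iii). Indeed, if $|Z\cap B_{r_n}|=o(r_n^d)$, then the additional term in Lemma 3.6 tends to zero along $v_{0,r_n}$, and the proof of (b) applies unchanged.

### 4.2. First Variation and the Half-Space Solution

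Let $X$ be a smooth vector field and $h$ a smooth function, both compactly supported in $B_\rho$. Set $v_t:=(1+th)\,v\circ(\mathrm{id}+tX)$ and
$$|||v|||:=\|v\|_{H^\sigma(B_{3\rho})}+T(v).$$
We split $v$ by a cutoff between $B_{2\rho}$ and $B_{3\rho}$ and change variables as in Section 3.2. This gives
$$2\langle Lv,v_t-v\rangle+\|v_t-v\|^2=t\,Q_{X,h}(v)+O(t^2|||v|||^2).$$
Here $Q_{X,h}$ is a quadratic form that is continuous with respect to $|||\cdot|||$. For smooth $v$ it equals $2\langle Lv,X\cdot\nabla v+hv\rangle$.

Let $v\in\mathcal M_R$ with $R$ large and $Z_v\cap B_8\neq\emptyset$. Choosing $t=\pm R^{-s/2}$ in (3.6), we obtain
$$\Big|Q_{X,h}(v)-\int_{A_v}\operatorname{div}X\Big|\le C_{X,h}R^{-s/2}.\tag{4.3}$$

We next use the Marchaud derivative on $\mathbb R$,
$$\partial_+^sV(t):=\frac s{\Gamma(1-s)}\lim_{\delta\to0}\int_\delta^\infty\frac{V(t)-V(t-\tau)}{\tau^{1+s}}\,d\tau ;$$
see Samko, Kilbas and Marichev (1993). Its symbol is $(i\xi)^s$, and $\partial^s_+P'=\chi_{\{t>0\}}$. For compactly supported $\psi\in H^s(\mathbb R)$ the limit exists in $L^2$, and
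$$\int_0^\infty\partial_+^s\psi=-\int_{-\infty}^0\partial_+^s\psi=-\frac1{\Gamma(1-s)}\int_{-\infty}^0|t|^{-s}\psi .$$
Since $(-\partial_t^2)^s=(\partial_+^s)^*\partial_+^s$, it follows that
$$\langle LP,\phi\rangle=-\frac1{\Gamma(1-s)}\int_{\{x_d<0\}}|x_d|^{-s}\partial_d\phi .\tag{4.4}$$

**Lemma 4.3 (Calibration).** *For every compactly supported $\phi\in H^\sigma$,*
$$\mathcal J_P(\phi)\ge[\nabla'\phi]_s^2+|\{\partial_d(P+\phi)<0\}|.$$

*Proof.* We have $\|\phi\|^2\ge[\nabla'\phi]_s^2+\int[\partial_d\phi(x',\cdot)]_s^2\,dx'$. Also, $\partial_d(P+\phi)=0$ almost everywhere on $\{P+\phi=0\}$. It therefore suffices to show, for compactly supported $\psi\in H^s(\mathbb R)$ and $V:=P'+\psi$, that
$$I(V):=[\psi]_s^2+2\langle(-\partial_t^2)^sP',\psi\rangle+\int(\chi_{\{V>0\}}-\chi_{\{t>0\}})\ge0 .$$
Since
$$I(V)-I(V_+)=[V_-]_s^2-2\langle(-\partial_t^2)^sV_+,V_-\rangle\ge0,$$
we may assume $V\ge0$. Let $g:=\partial^s_+\psi$ and $G:=\partial_+^sV=\chi_{\{t>0\}}+g$. Then
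$$I(V)=\int g^2-2\int_{-\infty}^0g+\int(\chi_{\{V>0\}}-\chi_{\{t>0\}})=\int_{\{V>0\}}(G-1)^2+\int_{\{V=0\}}(G^2-2G).$$
By the definition of $\partial_+^s$, we have $G\le0$ almost everywhere on $\{V=0\}$. Hence $I(V)\ge0$. ∎

In particular, $\mathcal J_P\ge0$. Writing $Q_\varphi:=Q_{\varphi e_d,0}$ for $\varphi\in C_c^\infty$, we conclude that
$$Q_\varphi(P)=\int_H\partial_d\varphi=-\int\varphi(x',0)\,dx'.\tag{4.5}$$

### 4.3. The Linearized Problem

We call $\varphi\in C_c^\infty(\mathbb R^d)$ *admissible* if $\varphi(x)=\varphi_0(x')$ in a strip around $\partial H$. Define the linear functional $\ell_\varphi$ by
$$Q_\varphi(P+w)=Q_\varphi(P)+2\ell_\varphi(w)+Q_\varphi(w).$$
For tangential frequencies $\eta'$ we have
$$\big||\xi+\eta'|^{2\sigma}-|\xi|^{2\sigma}\big|\le C\langle\eta'\rangle^3\langle\xi'\rangle\langle\xi\rangle^{2s}.\tag{4.6}$$

**Lemma 4.4.** *If $\varphi$ is admissible, then $\ell_\varphi(w)=\int G_\varphi w$, where*
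$$|G_\varphi(x)|\le C\langle x\rangle^{-d-2\sigma}+\chi_B(x)\,k(x_d)$$
*for some ball $B$ and some $k\in L^2(\mathbb R)$.*

*Proof.* Testing with smooth $w$ gives $G_\varphi=L(\varphi P')-\partial_d(\varphi LP)$. This distribution has the stated decay and is smooth away from $\partial H\cap\operatorname{supp}\varphi$.

Near that set, it differs by a smooth function from $[L,\varphi_0](\eta P')$, where $\eta$ is a cutoff supported in the strip. All tangential derivatives of $\eta P'$ belong to $H^{2s}$, because $2s<s+1/2$. By (4.6), the commutator and all its tangential derivatives belong to $L^2$. Sobolev's inequality in $x'$ gives the claim. ∎

We use this formula to define $\ell_\varphi(W)$ whenever $T(W)<\infty$ and $W$ is locally bounded or locally of bounded variation. In both cases the local $L^1$-norms of $W(\cdot,x_d)$ are locally bounded in $x_d$. We call $W$ *stationary* if $\ell_\varphi(W)=0$ for all admissible $\varphi$. This property is invariant under tangential translations and under dilations.

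**Lemma 4.5 (Boundary condition).** *If $W=P'h$ is stationary and $h$ is smooth on $\overline H$, then $\partial_dh=0$ on $\partial H$.*

*Proof.* It suffices to consider the origin. As $\delta\to0$,
$$\delta^{-s}W(\delta x)\to h(0)P',\qquad \delta^{-\sigma}\big(W-h(0)P'\big)(\delta x)\to(\nabla h(0)\cdot x)P',$$
locally uniformly and with respect to $T$. Hence both limits are stationary.

Choose $\varphi$ even in $x'$ with $\int\varphi_0\ne0$. By symmetry, $\ell_\varphi(x_jP')=0$ for $j<d$. On the other hand, $\ell_\varphi(x_dP')=\sigma Q_\varphi(P)\ne0$ by (4.5). Thus $\partial_dh(0)=0$. ∎

The next proof uses the Wiener–Hopf factorization of $L$; compare Grubb (2015).

**Lemma 4.6 (Liouville theorem).** *Let $W\in BV_{\rm loc}(\mathbb R^d)$ vanish outside $H$. Assume that $LW=0$ in $H$ and that $|DW|(B_\rho)\le C\rho^{d+s+1/2}$ for $\rho\ge1$.*

*(a) If $|W|\le CP$, then $W$ is a multiple of $P$.*

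*(b) If $W$ is stationary, then $W=(b+\nu'\cdot x')P'$ for some $b\in\mathbb R$ and $\nu'\in\mathbb R^{d-1}$.*

*Proof.* By Poincaré's inequality, $\int_{B_\rho}|W|\le C\rho^{d+\sigma+1/2}$. In particular, $T(W)<\infty$.

*Step 1: $W$ is a polynomial in $x'$.* Let $\widetilde W$ be the tangential convolution of $W$ with a function whose Fourier transform lies in $C_c^\infty(\mathbb R^{d-1}\setminus\{0\})$. Then $\widetilde W$ is locally bounded. It inherits the equation and the hypothesis of (a) or (b).

On distributions with such a tangential spectrum, the multipliers $\Xi_\pm^t:=(|\xi'|\pm i\xi_d)^t$ are well defined, and $L=\Xi_-^\sigma\Xi_+^\sigma$. The operator $\Xi_\pm^t$ preserves supports in $\{\pm x_d\ge0\}$. Consequently,
$$\Xi_+^\sigma\widetilde W=\Xi_-^{-\sigma}L\widetilde W$$
is supported in $\partial H$, so it is a finite sum $\sum_j a_j(x')\delta^{(j)}(x_d)$. Inverting $\Xi_+^\sigma$ gives
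$$\widetilde W=\sum_j\partial_d^j\big(P'e^{-x_d|D'|}a_j\big).$$
Local boundedness forces $a_j=0$ for $j\ge1$. In case (a), the bound $|\widetilde W|\le CP$ gives $a_0=0$. In case (b), Lemma 4.5 gives $|D'|a_0=0$, so again $a_0=0$.

Thus $\hat W$ is supported in $\{\xi'=0\}$. This means that $W=\sum_{|\mu|\le m}x'^\mu W_\mu(x_d)$. By the equivalence of norms on polynomials, the $W_\mu$ are locally bounded and
$$\int_0^\rho|W_\mu|\le C\rho^{s+5/2-|\mu|}\quad\text{for }\rho\ge1.\tag{4.7}$$

*Step 2: one variable.* Suppose that $W_\mu$ solves the one-dimensional equation on $(0,\infty)$. We claim that it is a linear combination of $P'$ and $P$.

For $\psi\in C_c^\infty(0,\infty)$, let $\phi:=\partial_+^{1-s}\psi$. This function is supported in $(0,\infty)$ and satisfies $|\phi^{(j)}(t)|\le C_jt^{s-2-j}$. Comparing symbols gives $L\phi=(\partial_+^{\sigma+2})^*\psi$.

Cutting off $\phi$ at distance $\rho$ changes $L\phi$ by at most $C\rho^{-4-s}\langle t/\rho\rangle^{-1-2\sigma}$. By (4.7), $\phi$ is therefore a valid test function. It follows that $\partial_+^{\sigma+2}W_\mu$ is supported at $0$, so $W_\mu=\sum_{j\ge0}c_jt_+^{s+2-j}$. Growth excludes $j=0$, and boundedness excludes $j\ge3$.

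*Step 3.* Step 2 applies to the coefficients of top degree, since these are tangential derivatives of $W$. By (4.7), we get $m\le1$, and the coefficients of degree one are multiples of $P'$.

The functions $x_jP'$ with $j<d$ solve the equation in $H$, being derivatives of rotations of $P$. So Step 2 also applies to $W_0$, and $W=(b+\nu'\cdot x')P'+b'P$. In case (a), $b=0$ and $\nu'=0$. In case (b), $b'=0$ by Lemma 4.5. ∎

**Corollary 4.7.** *Let $v_n\to v$ be a blow-up sequence. Suppose that $\chi_{A_{v_n}}\to\chi_H$ in $L^1_{\rm loc}$, which holds in particular if $A_v=H$. Then $v=\pm P$.*

*Proof.* If $A_v=H$, the convergence of the sets follows from Lemma 4.2 (a).

By Lemma 4.2, $A_{v_n}$ eventually agrees with $H$ on every compact set disjoint from $\partial H$. Hence $v=0$ outside $H$, $Lv=0$ in $H$, and $v\neq0$. Lemma 4.6 (a) gives $v=bP$ with $b\ne0$.

By (4.1) and (4.4), $v_n\to v$ strongly in $H^\sigma(B_1)$. Passing to the limit in (4.3) and using (4.5), we get $b^2Q_\varphi(P)=Q_\varphi(P)$ for all $\varphi\in C_c^\infty(B_{1/3})$. Thus $b^2=1$. ∎

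## 5. Regularity of Flat Free Boundaries

**Theorem 5.1.** *There are $c,\beta>0$ with the following property. Let $(v_n)$ be a blow-up sequence with $0\in\Sigma_{v_n}$ and $\chi_{A_{v_n}}\to\chi_H$ in $L^1_{\rm loc}$. Then, for large $n$, the set $\Sigma_{v_n}$ agrees in $B_c$ with a $C^{1,\beta}$-graph of slope at most one. Moreover,*
$$\frac{|\nabla v_n(y)|}{\operatorname{dist}(y,Z_{v_n})^s}\to\frac1{\Gamma(1+s)}$$
*as $y\in A_{v_n}$ tends to a point of $\Sigma_{v_n}\cap B_c$.*

As in Caffarelli, Roquejoffre and Savin (2010), nonlocal tails will be controlled by flatness on all larger scales.

### 5.1. Measuring Flatness

A *flat function* has the form $p(y)=\pm P(O y+z)$ with $O$ orthogonal and $z\in\mathbb R^d$. Relative to a point $x$, it is determined by its sign and by the unit vector $\nu_p$ and the number $b_p$ for which $A_p=\{y:\nu_p\cdot(y-x)>b_p\}$. Define
$$D_{x,r}(v,p):=\|v_{x,r}-p_{x,r}\|_{W^{1,1}(B_1)}+r^{-d}|(A_v\triangle A_p)\cap B_r(x)|,$$
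$$\pi_{x,r}(p,q):=|\operatorname{sign}p-\operatorname{sign}q|+|\nu_p-\nu_q|+|b_p-b_q|/r .$$
If $p,q$ are flat with $|b_p|\le r$ and $|b_q|\le r/2$, then
$$D_{x,r}(p,q)\le C\pi_{x,r}(p,q)\le C'r^{-d-s}\int_{B_r(x)\cap\{\operatorname{dist}(\cdot,Z_q)>r/4\}}|\nabla p-\nabla q|.\tag{5.1}$$
The first inequality holds because $D^2P\in L^1_{\rm loc}$. The second follows by compactness of the parameter set. Indeed, the integral vanishes only for $p=q$, and the derivatives of $\nabla q$ with respect to the parameters are linearly independent on the domain of integration.

For a given $v$, the *flatness* at $(x,r)$ is
$$e(x,r):=\inf_{p\text{ flat}}D_{x,4r}(v,p)\quad\text{if }\operatorname{dist}(x,\Sigma_v)<r,\qquad e(x,r):=0\quad\text{otherwise}.$$
The Hölder bound and the inclusion of balls give
$$e(x,r)\le C,\qquad e(x,r)\le C\operatorname{avg}_{B_{2r}(x)}e(\cdot,2r).\tag{5.2}$$

We call $v$ *$\varepsilon$-flat* if $v\in\mathcal M_R$ with $R^{-s}\le\varepsilon^4$ and
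$$D_{0,\rho}(v,P)\le\varepsilon\rho^{s/2}\quad\text{for all }\rho\ge1.$$
In this case $T(v-P)\le C\varepsilon$, and $v_{0,\rho}$ is $\rho^{s/2}\varepsilon$-flat for $\rho\ge1$. For fixed $\rho$ and small $\varepsilon$, Lemma 4.2 gives
$$(A_v\triangle H)\cap B_\rho\subset\{|x_d|\le C_\rho\,\varepsilon^{1/d}\}.\tag{5.3}$$

**Lemma 5.2.** *Let $\varepsilon$ be small, and suppose that*
$$v\in\mathcal M_R,\qquad R^{-s}\le\varepsilon^4,\qquad e(0,r)\le\varepsilon r^{s/2}\ \text{ for all dyadic }r\in[1,\varepsilon^{-2/s}].\tag{5.4}$$
*If $\operatorname{dist}(0,\Sigma_v)<1$, then $v$ or $-v$ is $C\varepsilon$-flat after a rigid motion that moves the origin by at most $2$.*

*Proof.* For dyadic $r\ge1$, choose flat $p_r$ with $D_{0,4r}(v,p_r)\le2\varepsilon r^{s/2}$. As long as $\varepsilon r^{s/2}$ stays below a small constant, Lemma 4.2 forces $|b_{p_r}|\le2r$. By (5.1), we then have $\pi_{0,4r}(p_{2r},p_r)\le C\varepsilon r^{s/2}$. Summing over the scales gives $D_{0,\rho}(v,p_1)\le C\varepsilon\rho^{s/2}$ in this range. For larger $\rho$, the estimate follows from $D_{0,\rho}(v,p_1)\le C$. ∎

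### 5.2. A Superlinear Energy Estimate

Define the *excess*
$$E(v;B):=|\nabla'v|^2_{H^s(B)}+|\{\partial_dv<0\}\cap B|.$$

**Lemma 5.3.** *There is $\gamma>0$ with the following property. Let $\rho\ge1$, let $v$ be $\varepsilon$-flat with $\varepsilon$ small depending on $\rho$, and let $w:=v-P$. Then*
$$\|w\|^2_{H^\sigma(B_\rho)}\le C_\rho\,\varepsilon,\qquad \|w\|^2_{H^1(B_\rho)}+E(v;B_\rho)\le C_\rho\,\varepsilon^{1+\gamma}.$$

*Proof.* By scaling, we may take $\rho=1$. Let $\kappa:=s/(d+s)$. Interpolating the $W^{1,1}$-bound with the Hölder bound gives $\|w\|_{C^1(B_4)}\le C\varepsilon^\kappa$. Hence $\|w\|^2_{H^1(B_4)}\le C\varepsilon^{1+\kappa}$.

For $|x'|<2$, let $m(x')$ be the length of $A_v\cap(\{x'\}\times(-3,0))$. Then $\int m\le C\varepsilon$, and $m\le C\varepsilon^{1/d}$ by (5.3). Each point of this segment lies within distance $m$ of $Z_v$. So on the segment, $|\nabla w|\le Cm^s\chi_{A_v}$ and $|w|\le Cm^\sigma\chi_{A_v}$.

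The integral of $|t|^{-s}$ over a set of length $m$ is at most $Cm^{1-s}$. Therefore
$$\int_{B_2\setminus H}|x_d|^{-s}|\nabla w|\le C\varepsilon,\qquad\int_{B_2\setminus H}|x_d|^{-s}|w|\le C\varepsilon^{1+\kappa}.\tag{5.5}$$

Let $\gamma:=\kappa/(k+1)$ and $\tau:=\varepsilon^\gamma$. Among $\lfloor1/\tau\rfloor$ disjoint annuli of width $\tau$ in $B_2\setminus B_1$, there is one, $N$, with
$$|N\cap(A_v\triangle H)|+\int_{N\setminus H}|x_d|^{-s}|\nabla w|\le C\tau\varepsilon .$$
For this annulus and $p=P$, the right-hand side of (4.1) is at most $C\varepsilon^{1+\gamma}$. Together with (4.4) and (5.5), this yields $\|\zeta w\|^2\le C\varepsilon$.

The function $\zeta-\psi$ is supported in $\overline N$. Hence $|\langle LP,(\zeta-\psi)w\rangle|\le C\varepsilon^{1+\gamma}$. Moreover, $P+\zeta w$ equals $v$ in $B_a$ and vanishes outside $A_v\cup H$. Thus $\mathcal J_P(\zeta w)$ exceeds the left-hand side of (4.1) by at most $C\varepsilon^{1+\gamma}$. Lemma 4.3 now gives the bound on $E(v;B_1)$. ∎

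**Lemma 5.4 (Non-flat points carry excess).** *For every $\delta>0$ there is $R_\delta\ge1$ such that $v\in\mathcal M_{R_\delta}$ and $e(0,1)>\delta$ imply $E(v;B_{R_\delta})\ge1/R_\delta$.*

*Proof.* Otherwise there is a blow-up sequence $v_n\to v$ with $e(0,1)>\delta$ and $E(v_n;B_n)\to0$. We may assume that points of $\Sigma_{v_n}$ converge to some $x_0$. Then $\nabla'v$ is constant and vanishes at $x_0$, and $\partial_dv\ge0$. So $v$ is a monotone function of $x_d$, and $Z_v=\{x_d\in I\}$ for an interval $I$.

The estimates of Lemma 4.2 pass to the limit. They give $v\neq0$ and $|Z_v\cap B_r(x_0)|\ge cr^d$ for all $r$. Hence $I$ is a half-line. By Corollary 4.7, $v$ is flat and $e(0,1)\to0$ along the sequence, a contradiction. ∎

### 5.3. Linearization

**Lemma 5.5.** *Let $v_n$ be $\varepsilon_n$-flat with $\varepsilon_n\to0$. Along a subsequence, there are flat functions $p_n\to P$ such that $\|v_n-p_n\|_{W^{1,1}(O)}=o(\varepsilon_n)$ for every open $O\Subset\mathbb R^d\setminus\partial H$.*

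*Proof.* Let $w_n:=v_n-P$. By (5.3), $w_n$ eventually vanishes on each compact subset of $\{x_d<0\}$.

If $\phi$ is supported in $O\Subset H$, then (5.3) and (3.6) give $|\langle Lw_n,\phi\rangle|\le C\varepsilon_n^2\|\phi\|$ for large $n$. By (2.1), $w_n/\varepsilon_n$ is bounded in $H^\sigma_{\rm loc}(H)$. It is also bounded in $W^{1,1}_{\rm loc}(\mathbb R^d)$.

Hence a subsequence converges to some $W$ in $L^1_{\rm loc}$, in $H^1_{\rm loc}(H)$ and with respect to $T$. The limit satisfies the general hypotheses of Lemma 4.6. We show that it is stationary.

Let $\varphi$ be admissible. For large $n$, (5.3) gives $\int_{A_{v_n}}\partial_d\varphi=\int_H\partial_d\varphi$. By (4.3) and (4.5),
$$2\ell_\varphi(w_n)+Q_\varphi(w_n)=O(\varepsilon_n^2).\tag{5.6}$$
The local $L^1$-norms of $(w_n/\varepsilon_n-W)(\cdot,x_d)$ are bounded uniformly in $n$ and locally uniformly in $x_d$. As functions of $x_d$ they tend to zero in $L^1_{\rm loc}$, hence in $L^2_{\rm loc}$. Lemma 4.4 therefore gives $\ell_\varphi(w_n)/\varepsilon_n\to\ell_\varphi(W)$.

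Next, choose $\eta\in C_c^\infty$ supported in the strip where $\varphi=\varphi_0$, with $\eta=1$ near a sufficiently large compact part of $\partial H$. Then $|||(1-\eta)w_n|||\le C\varepsilon_n$, and $|||\eta w_n|||\le C\varepsilon_n^{1/2}$ by Lemma 5.3. Hence
$$Q_\varphi(w_n)=Q_\varphi(\eta w_n)+O(\varepsilon_n^{3/2}).$$
For smooth $z$ supported in the strip, we have $Q_\varphi(z)=\langle[L,\varphi_0]\partial_dz,z\rangle$. By (4.6) and density,
$$|Q_\varphi(z)|\le C\big(\|\nabla'z\|_{H^s}+\|z\|_{H^s}\big)\|z\|_{H^\sigma}.$$
For $z=\eta w_n$, Lemma 5.3 bounds the right-hand side by $C\varepsilon_n^{1+\gamma/2}$. Thus $Q_\varphi(w_n)=o(\varepsilon_n)$, and (5.6) gives $\ell_\varphi(W)=0$.

By Lemma 4.6, $W=(b+\nu'\cdot x')P'$. Let $p_n$ be the nonnegative flat function with $A_{p_n}=\{x_d+\varepsilon_n(b+\nu'\cdot x')>0\}$. Then $(p_n-P)/\varepsilon_n\to W$ in $C^1_{\rm loc}(\mathbb R^d\setminus\partial H)$, which proves the claim. ∎

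Lemma 5.5 gives no information in a strip around $\partial H$. We bound the contribution of this strip by the flatness on a smaller scale.

**Lemma 5.6 (Two-scale inequality).** *There is a constant $C_1$ with the following property. For all $\lambda,\eta\in(0,1/8)$ there is $\varepsilon_1>0$ such that (5.4) with $\varepsilon\le\varepsilon_1$ implies*
$$e(0,1)\le\eta\varepsilon+C_1\operatorname{avg}_{B_8}e(\cdot,\lambda).$$

*Proof.* Fix $\lambda$ and $\eta$, and suppose that the inequality fails along a sequence $v_n$ with $\varepsilon_n\to0$. Pass to the coordinates of Lemma 5.2, in which the old origin is a point $x_n\in\overline B_2$. Take $p_n$ from Lemma 5.5. The region $\{|x_d|\ge\lambda\}$ contributes $o(\varepsilon_n)$ to $D_{x_n,4}(v_n,p_n)$.

Let $y\in Y:=B_5(x_n)\cap\{|y_d|<\lambda/2\}$. For large $n$ we have $\operatorname{dist}(y,\Sigma_{v_n})<\lambda$, and $e(y,\lambda)$ is uniformly small. Choose a flat $q$ with $D_{y,4\lambda}(v_n,q)\le e(y,\lambda)+\varepsilon_n^2$. By Lemma 4.2, its boundary hyperplane meets $\overline B_{2\lambda}(y)$.

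We apply (5.1), integrating over the points at distance more than $\lambda$ from $Z_{p_n}$. There, $\nabla(v_n-p_n)$ is $o(\varepsilon_n)$ in $L^1$. Hence, uniformly in $y\in Y$,
$$D_{y,4\lambda}(v_n,p_n)\le D_{y,4\lambda}(v_n,q)+D_{y,4\lambda}(q,p_n)\le Ce(y,\lambda)+o(\varepsilon_n),$$
with $C$ independent of $\lambda$.

Each point of $B_4(x_n)\cap\{|x_d|<\lambda\}$ lies in $B_{4\lambda}(y)$ for a set of $y\in Y$ of measure at least $c\lambda^d$. Integrating over $Y$ therefore gives
$$D_{x_n,4}(v_n,p_n)\le C\int_Ye(y,\lambda)\,dy+o(\varepsilon_n).$$
This is a contradiction if $C_1$ is large enough, independently of $\lambda$ and $\eta$. ∎

### 5.4. The Iteration

Fix $\beta>0$ such that
$$\beta\le s/4,\qquad(1+\gamma)(1-\beta/\delta_0)>1 .$$
For $x\in\Sigma_v$ and dyadic $\rho\le1$, consider the property
$$\operatorname{avg}_{B_\rho(x)}e(\cdot,r)\le r^\beta\quad\text{for all dyadic }r\le\rho.\tag{H$_\rho$}$$

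**Proposition 5.7.** *There are $R_0$ and a dyadic $\rho_0$ with the following property. Let $v\in\mathcal M_{R_0}$ and $x=0\in\Sigma_v$, and let $\rho\le\rho_0$ be dyadic. If (H$_{\rho'}$) holds for all dyadic $\rho'\in[2\rho,1]$, then (H$_\rho$) holds.*

*Proof.* Choose $R_0\ge4$ so large that Lemma 4.2 applies up to radius $1$. All radii in this proof are dyadic. For $y\in B_\rho$ and $r\le\rho$, let
$$\varepsilon(y,r):=r^{s/4}+\sum_{r\le r'\le\sqrt r}(r/r')^{s/2}e(y,r').$$
Then $v_{y,r}$ satisfies (5.4) with $\varepsilon=\varepsilon(y,r)$.

By (5.2) and (H$_{4r'}$), we have $e(y,r')\le Cr'^\beta$ for $\rho\le r'\le1/4$. For $r'\le\rho$, the same bound holds on average over $B_\rho$, by (H$_{2\rho}$). Consequently,
$$\operatorname{avg}_{B_\rho}\varepsilon(\cdot,r)\le Cr^\beta,\qquad\varepsilon(0,\rho)\le C\rho^\beta.\tag{5.7}$$

Let $\lambda$ (dyadic) and $\eta$ be small, let $\varepsilon_1$ be as in Lemma 5.6, and set $\delta:=\eta\varepsilon_1$. Define
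$$Y_r:=\{y\in B_\rho:e(y,r)>\delta\}.$$
If $\varepsilon(y,r)\le\varepsilon_1$, then Lemma 5.6 applies to $v_{y,r}$. Otherwise, either $y\in Y_r$ or $e(y,r)\le\eta\,\varepsilon(y,r)$. In all cases,
$$e(y,r)\le\eta\,\varepsilon(y,r)+C_1\operatorname{avg}_{B_{8r}(y)}e(\cdot,\lambda r)+C\chi_{Y_r}(y).$$
We average over $B_\rho$ and use (5.7) and (H$_{16\rho}$). This gives
$$\operatorname{avg}_{B_\rho}e(\cdot,r)\le C(\eta+\lambda^\beta)r^\beta+C\rho^{-d}|Y_r|.\tag{5.8}$$
Fix $\eta$ and $\lambda$ so that $C(\eta+\lambda^\beta)\le1/2$. This also fixes $\delta$ and $R_\delta$.

It remains to estimate $|Y_r|$. If $r>\rho/R_\delta$, then $e(y,r)\le C_\delta\,e(0,2\rho)\le C_\delta\,\rho^\beta$. So $Y_r$ is empty for small $\rho_0$.

Let $r\le\rho/R_\delta$. By (5.7) and Lemmas 5.2 and 5.3, applied to $v_{0,\rho}$, we have
$$E(v;B_{2\rho})\le C\rho^{d+\beta(1+\gamma)}$$
in suitably rotated coordinates. By Lemma 5.4 and scaling, $E(v;B_{R_\delta r}(y))\ge r^d/R_\delta$ for all $y\in Y_r$. Integrating over $Y_r$ gives
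$$\rho^{-d}|Y_r|\le C_\delta\,\rho^{\beta(1+\gamma)}.$$
Lemma 4.2 (c) also gives $\rho^{-d}|Y_r|\le C(r/\rho)^{\delta_0}$. Taking the geometric mean with weights $1-\beta/\delta_0$ and $\beta/\delta_0$, we find
$$\rho^{-d}|Y_r|\le C_\delta\,r^\beta\,\rho^{\beta[(1+\gamma)(1-\beta/\delta_0)-1]}.$$
The exponent of $\rho$ is positive. For small $\rho_0$, the last term in (5.8) is therefore at most $r^\beta/2$. ∎

*Proof of Theorem 5.1.* By Corollary 4.7, we may assume $v_n\to P$. We first check (H$_\rho$) for large $n$, all $x\in\Sigma_{v_n}\cap B_1$ and all dyadic $\rho\in[\rho_0,1]$. For $r$ below a fixed $r_1$, the inequality follows from Lemma 4.2 (c), because $\beta<\delta_0$. For each of the finitely many other $r$, we have $e(\cdot,r)\to0$ uniformly on $B_2$.

By Proposition 5.7 and induction, (H$_\rho$) holds for all dyadic $\rho\le1$. By (5.2),
$$e(x,r)\le Cr^\beta\quad\text{for }x\in\Sigma_{v_n}\cap B_1\text{ and dyadic }r\le1/2.$$
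By (5.1), the flat approximations at $x$ converge as $r\to0$. Their limit $p_x$ is flat, its boundary hyperplane contains $x$, and
$$D_{x,r}(v_n,p_x)\le Cr^\beta\quad\text{for all }r\le1.\tag{5.9}$$

Let $\nu_x$ be the normal of $p_x$. Comparing $p_x$ and $p_y$ on $B_{4|x-y|}(x)$ by means of (5.1), we obtain
$$|\nu_x-\nu_y|+\frac{|\nu_y\cdot(x-y)|}{|x-y|}\le C|x-y|^\beta$$
for distinct $x,y\in\Sigma_{v_n}\cap B_{1/16}$. Also, $\nu_0\to e_d$ as $n\to\infty$, by (5.9) and $v_n\to P$.

In a small fixed cylinder, $\Sigma_{v_n}$ therefore meets each vertical segment at most once. It meets each at least once, since the two ends lie in $Z_{v_n}$ and $A_{v_n}$. Hence it is a $C^{1,\beta}$-graph of slope at most one.

Finally, (5.9) and the Hölder bound show that $(v_n-p_x)_{x,r}\to0$ in $C^1_{\rm loc}$ as $r\to0$, uniformly in $x$. Taking for $x$ the point of $Z_{v_n}$ nearest to $y$ gives the asserted limit. ∎

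Theorem 3.4 (ii) follows by applying Theorem 5.1 to the rescalings of the function $v$ from Lemma 3.6.

## 6. The Planar Case

Let $d=2$. The following identity takes the role of the monotonicity formula of Weiss (1999) and of its planar fourth-order analogue due to Dipierro, Karakhanyan and Valdinoci (2020).

**Lemma 6.1.** *Let $z\in C_c^\infty(\mathbb R^2\setminus\{0\})$ and $y:=|x|^{-2}(x\cdot\nabla z-\sigma z)$. Then*
$$\langle Lz,y\rangle=-2\sigma[y]_s^2 .$$

*Proof.* Taking Fourier transforms gives $\Delta\hat y=(\xi\cdot\nabla+2+\sigma)\hat z$. In the coordinates $\xi=e^t(\cos\theta,\sin\theta)$, write $\hat z=e^{-(2+\sigma)t}a$ and $\hat y=e^{-\sigma t}b$. The functions $a$ and $b$ decay exponentially as $t\to\pm\infty$, and
$$\partial_ta=\big((\partial_t-\sigma)^2+\partial_\theta^2\big)b,\qquad\langle Lz,y\rangle=\operatorname{Re}\iint a\bar b\,dt\,d\theta,\qquad[y]_s^2=\iint|b|^2\,dt\,d\theta .$$
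In the Fourier variables $(\tau,m)$ dual to $(t,\theta)$, the function $a$ is obtained from $b$ by the multiplier
$$\frac{(i\tau-\sigma)^2-m^2}{i\tau}.$$
Its real part is $-2\sigma$ for every $\tau\neq0$. The claim follows from Plancherel's theorem. ∎

**Proposition 6.2 (Homogeneity of blow-ups).** *If $v\in\mathcal M_R$ with $R$ large and $0\in Z_v$, then*
$$\int_{B_1}\frac{|x\cdot\nabla v-\sigma v|^2}{|x|^{2+2\sigma}}\,dx\le C.\tag{6.1}$$
*Consequently, every limit of $v_{0,r}$ as $r\to0$ is homogeneous of degree $\sigma$.*

*Proof.* Let $\theta_j=\theta(2^j\cdot)$, $j\in\mathbb Z$, be a smooth partition of unity on $\mathbb R^2\setminus\{0\}$, with $\theta$ supported in $\{1/2<|x|<2\}$. Set
$$X_j:=\theta_j|x|^{-2}x,\qquad h_j:=-\sigma\theta_j|x|^{-2},\qquad Q_j:=Q_{X_j,h_j}.$$
By scaling, $Q_j(v)=Q_0(v_{0,2^{-j}})$. Hence (4.3) gives
$$\Big|Q_j(v)-\int_{A_v}\operatorname{div}X_j\Big|\le C2^{-js/2}\quad\text{for }j\ge0.$$

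Let $\eta:=\sum_{j=0}^J\theta_j$. The field $x/|x|^2$ is divergence free away from the origin. So $\sum_{j=0}^J\operatorname{div}X_j=\nabla\eta\cdot x/|x|^2$ is bounded in $L^1$ independently of $J$. It follows that $|\sum_{j=0}^JQ_j(v)|\le C$.

We compare $v$ with $z:=\eta v$. For $3\le j\le J-3$, the function $v-z$ vanishes near $\operatorname{supp}\theta_j$. Using the kernel of $L$ and the bounds $|v|\le C|x|^\sigma$ and $|\nabla v|\le C|x|^s$, we obtain
$$|Q_j(v)-Q_j(z)|=2\big|\langle L(v-z),X_j\cdot\nabla v+h_jv\rangle\big|\le C\big(2^{-j\sigma}+2^{-(J-j)(2+\sigma)}\big).$$
For $j$ within distance $2$ of $0$ or $J$, both terms are bounded, by the local energy bound (4.2). For all remaining $j$, we have $Q_j(z)=0$. Therefore $|\sum_{j\in\mathbb Z}Q_j(z)|\le C$.

By Lemma 6.1 and density in $H^\sigma$, this sum equals $-4\sigma[y]_s^2$, where $y=|x|^{-2}(x\cdot\nabla z-\sigma z)$. We now apply Hardy's inequality $\int|y|^2|x|^{-2s}\le C[y]_s^2$ (Herbst, 1977) and let $J\to\infty$. This proves (6.1).

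The integral in (6.1) is scale invariant, and its part over $B_r$ tends to zero with $r$. This gives the last claim. ∎

*Proof of Theorem 3.4 (iii).* Let $0\in\Sigma$. Take $v$ from Lemma 3.6, and rescale it so that $R$ is large.

We claim that there is $c'>0$ such that, for every $x\in\Sigma_v$ with $0<|x|<c'$, the set $\Sigma_v$ agrees in $B_{c'|x|}(x)$ with a $C^{1,\beta}$-graph of slope at most one. Suppose that this fails for $c'=1/n$ at points $x_n$. Along a subsequence, $x_n/|x_n|\to\bar x$ and $v_{0,|x_n|}\to v_0$. By Proposition 6.2, $v_0$ is homogeneous.

The bound (6.1) and the estimates of Lemma 4.2 hold uniformly around the points $x_n$. In the limit, $v_0$ satisfies (6.1) with center $\bar x$, as well as
$$\|(v_0)_{\bar x,r}\|_{C^1(B_4)}\ge c,\qquad|Z_{v_0}\cap B_r(\bar x)|\ge cr^2\qquad\text{for all }r>0.$$

Let $v_1$ be a limit of $(v_0)_{\bar x,r_j}$ for some sequence $r_j\to0$. It is homogeneous of degree $\sigma$. Rescaling the identity $x\cdot\nabla v_0=\sigma v_0$ at $\bar x$ gives $\bar x\cdot\nabla v_1=0$. Hence
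$$v_1=a_+t_+^\sigma+a_-t_-^\sigma,\qquad t:=x\cdot\bar x^\perp .$$
By the two lower bounds, exactly one of $a_+$ and $a_-$ is nonzero. So $A_{v_1}$ is a half-plane.

Choose $n_j$ so large that $n_jr_j\to\infty$ and $v_{x_{n_j},\,r_j|x_{n_j}|}\to v_1$. Corollary 4.7 and Theorem 5.1 show that $\Sigma_v$ is a graph of the required kind in the ball of radius $cr_j|x_{n_j}|$ around $x_{n_j}$. Since $cr_j>1/n_j$ for large $j$, this is a contradiction. The claim follows.

By Lemma 4.2, such a graph has $Z_v$ on one side and $A_v$ on the other. Thus part (ii) applies at all free boundary points in a punctured neighborhood of $0$, and the exceptional set is locally finite.

Finally, a bounded number of these graphs covers $\Sigma_v\cap(B_{2r}\setminus B_r)$ for small $r$. This set therefore has length at most $Cr$. Summing over dyadic $r$ shows that $\Sigma$ has finite length near $0$. ∎

**Remark 6.3.** For (P$_1$), the restriction to $\Omega_0$ enters only through Lemma 3.6. Multiplying $u-u(x_0)$ by a cutoff preserves the plateau at the level $u(x_0)$, but it creates a nonzero gradient on plateaus at other levels. Whether $\Omega_0=\Omega$ always holds remains open.

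## References

Abatangelo, N., S. Jarohs and A. Saldaña (2018). On the loss of maximum principles for higher-order fractional Laplacians. *Proc. Amer. Math. Soc.* 146.

Alt, H. W. and L. A. Caffarelli (1981). Existence and regularity for a minimum problem with free boundary. *J. Reine Angew. Math.* 325.

Briançon, T. (2004). Regularity of optimal shapes for the Dirichlet's energy with volume constraint. *ESAIM Control Optim. Calc. Var.* 10.

Caffarelli, L., J.-M. Roquejoffre and O. Savin (2010). Nonlocal minimal surfaces. *Comm. Pure Appl. Math.* 63.

Caffarelli, L., J.-M. Roquejoffre and Y. Sire (2010). Variational problems with free boundaries for the fractional Laplacian. *J. Eur. Math. Soc.* 12.

David, G. and T. Toro (2015). Regularity of almost minimizers with free boundary. *Calc. Var. Partial Differential Equations* 54.

De Silva, D., O. Savin and Y. Sire (2014). A one-phase problem for the fractional Laplacian: regularity of flat free boundaries. *Bull. Inst. Math. Acad. Sin.* 9.

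Dipierro, S., A. Karakhanyan and E. Valdinoci (2020). A free boundary problem driven by the biharmonic operator. *Pure Appl. Anal.* 2.

Dittrich, B., E. Herberg, R. Herzog and G. Müller (2025). A DC-reformulation for gradient-$L^0$-constrained problems. arXiv:2506.11917.

Dittrich, B. and D. Wachsmuth (2025). The largest-$K$-norm for general measure spaces and a DC reformulation for $L^0$-constrained problems in function spaces.

Engelstein, M., A. Kauranen, M. Prats, G. Sakellaris and Y. Sire (2021). Minimizers for the thin one-phase free boundary problem. *Comm. Pure Appl. Math.* 74.

Grubb, G. (2015). Fractional Laplacians on domains, a development of Hörmander's theory of $\mu$-transmission pseudodifferential operators. *Adv. Math.* 268.

Herbst, I. W. (1977). Spectral theory of the operator $(p^2+m^2)^{1/2}-Ze^2/r$. *Comm. Math. Phys.* 53.

Lamboley, J. and M. Nahon (2025). Boundary regularity of a fourth order Alt–Caffarelli problem and applications to the minimization of the critical buckling load. Preprint.

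Luukkainen, J. (1998). Assouad dimension: antifractal metrization, porous sets, and homogeneous measures. *J. Korean Math. Soc.* 35.

Samko, S. G., A. A. Kilbas and O. I. Marichev (1993). *Fractional Integrals and Derivatives.* Gordon and Breach.

Taylor, M. E. (2011). *Partial Differential Equations III.* 2nd ed. Springer.

Weiss, G. S. (1999). Partial regularity for a minimum problem with free boundary. *J. Geom. Anal.* 9.
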